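\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\jj}{j_{1,1}}

\begin{document}

\begin{center}
{\bf\LARGE Regularization-wise multiple descent:\\[4pt] When it can occur and how many times}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The risk of ridge regression is a sum of U-shaped curves, one for each feature, and it can descend several times as the regularization is reduced. We ask how different the scales of the features must be for $k$ descents to occur, and answer this exactly for every $k$. Let $\rho$ be the ratio of the largest to the smallest standard deviation of a feature. Double descent is possible if and only if $\rho>2$, triple descent if and only if $\rho>4$, and $k$ descents if and only if $\rho$ exceeds a threshold given by the equilibrium of $k$ repelling charges. The largest possible number of descents is $\frac12\jj\sqrt\rho+O(1)$, where $\jj\approx3.83$ is the first positive zero of the Bessel function $J_1$. It follows that double descent can be eliminated with no knowledge of the signal, using $\lceil\log_2\rho\rceil$ different regularization strengths. Early stopping behaves very differently: it admits arbitrarily many descents as soon as $\rho>\sqrt2$.
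\end{abstract}

\section{Introduction}

Regularization trades variance for bias, and the risk is therefore usually pictured as a U-shaped function of the regularization strength $\lambda$. This picture can fail, both for deep networks~\cite{Nak20} and for linear models. Yilmaz and Heckel~\cite{YH22} traced the failure for ridge regression to the scales of the features. Each feature contributes its own U-shaped curve to the risk, and curves from different scales can add up to a double descent. They also removed the double descent by giving each feature its own penalty, computed from the true coefficients.

This explanation raises a quantitative question: \emph{how many descents can a given range of scales produce?} It is not clear from the explanation whether a small difference in scale is enough for a second descent. It also suggests that each further descent needs a further, well separated scale, so that the number of descents would be logarithmic in the ratio $\rho$ of the largest to the smallest scale. We find that a small difference is never enough, and that the number of descents can be exponentially larger than this guess. Specifically, we show the following.

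\begin{itemize}
\item For every $k$, we find the exact threshold $\rho_k$ such that $k$ descents are possible if and only if $\rho>\rho_k$. The first thresholds are $2$, $4$, and about $6.42$. The maximal number of descents is $\frac12\jj\sqrt\rho$, up to an additive error of less than $5/2$.

\item With $d$ features, the maximal number of descents is of order $\min\{d,\sqrt\rho\}$. Only $O(\log\rho)$ of them can have a fixed relative depth, and in this sense the logarithmic guess is right.

\item Penalties that equalize the scales to within a factor of two eliminate double descent for all signals and noise levels at once. This also holds for the high-dimensional risk formula, at every ratio of features to samples.

\item No bound of this kind holds for early stopping. For $\sqrt2<\rho\le2$, the ridge risk is always U-shaped, while the early-stopped risk can have any number of descents.
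\end{itemize}

\section{Related works}

The closest work is~\cite{YH22}, from which we take the model and the risk expression. It gives an example with two features and two descents, but no threshold and no count. Timmermans and Alvarez~\cite{TA26} prove that the fixed-design risk has a unique critical point if the noise is sufficiently small, and they exhibit non-global local minima numerically. Stephenson et al.~\cite{Ste21} study a different function, the leave-one-out loss. They prove that it is quasiconvex if the spectrum lies in an unspecified neighborhood of the flat one, under further conditions on the data, and they ask how many local minima it can have. Our thresholds for the risk are explicit and sharp, and they need no condition on the signal or the noise.

Multiple descent has been established as a function of the dimension and the sample size~\cite{LRZ20,Che21} and of the training time~\cite{HY21,BM22}. Olmin and Lindsten~\cite{OL24} give necessary conditions for epoch-wise double descent in terms of inflection points. A ratio of two between rates of learning, which is the threshold in our Proposition~\ref{prop:es}, also appears in the analysis of two-rate dynamics in~\cite[Section~10.2]{HN26}. The point of our proposition is that beyond this ratio the number of descents is unbounded.

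Our proofs use several classical ideas. The separation argument for cones of moments comes from the theory of Chebyshev systems~\cite{KS66}. The electrostatic description of the zeros of Jacobi polynomials is due to Stieltjes, and we compare these zeros with those of Bessel functions as in Szeg\H{o}~\cite[Chapter~VI]{Sze75}. Our admissibility condition~\eqref{eq:adm}, with both bounds halved, is Fej\'er's condition for normal interpolation nodes~\cite[Chapter~XIV]{Sze75}.

\section{Number of descents as a function of the feature scales}

We first fix the model and state the thresholds. We then discuss the number of features and the depth of the descents, how to eliminate them, and early stopping.

\subsection{Data model and risk}

As in~\cite{YH22}, we observe $n$ independent examples from the model $y=\langle x,\theta^*\rangle+z$. Here $x\sim\mathcal N(0,\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2))$ and $z\sim\mathcal N(0,\sigma^2)$ are independent, and all variances are positive. The ridge estimator $\hat\theta_\lambda$ minimizes $\frac1n\sum_{i}(\langle x_i,\theta\rangle-y_i)^2+\lambda\|\theta\|_2^2$, and its risk is $R(\hat\theta_\lambda)=\sigma^2+\sum_i\sigma_i^2(\hat\theta_{\lambda,i}-\theta_i^*)^2$. We study the expression that~\cite{YH22} derives for this risk when $d\ll n$:
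\begin{equation}\label{eq:risk}
\bar R(\lambda)=\sigma^2+\sum_{i=1}^d\left[\sigma_i^2(\theta_i^*)^2\Big(\frac{\lambda}{\sigma_i^2+\lambda}\Big)^2+\frac{\sigma^2}{n}\Big(\frac{\sigma_i^2}{\sigma_i^2+\lambda}\Big)^2\right].
\end{equation}
For a fixed design with sample covariance $\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2)$, this is exactly the expected in-sample risk.

If $\theta^*\ne0$, then $\bar R$ decreases for small $\lambda$ and increases for large $\lambda$, so every descent ends in a local minimum. We therefore define the \emph{number of descents} as the number of local minima of $\bar R$ in $(0,\infty)$. It is the same whether we plot against $\lambda$ or $1/\lambda$. The \emph{spread} of a model is $\max_i\sigma_i/\min_i\sigma_i$, the square root of the condition number of the covariance.

\subsection{Exact thresholds for multiple descent}

For $k\ge2$, let $w^*$ be the maximizer of
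\begin{equation}\label{eq:energy}
\prod_{i<j}(w_j-w_i)\prod_{i=1}^k(1-|w_i|)
\qquad\text{over}\quad -1<w_1<\dots<w_k<1 .
\end{equation}
The maximizer exists and is unique, since the logarithm of~\eqref{eq:energy} is strictly concave and tends to $-\infty$ at the boundary. It is the equilibrium of $k$ charges that repel each other and are each repelled by the nearer end of the interval. Define
\[
\rho_k=\frac{1+w_k^*}{1-w_k^*}.
\]

\begin{theorem}\label{thm:main}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] Every model with spread at most $\rho_k$ has fewer than $k$ descents.
\item[(b)] For every $\rho>\rho_k$, some model with spread less than $\rho$ has $k$ descents.
\item[(c)] We have $\rho_2=2$, $\rho_3=4$, and, with $\jj$ the first positive zero of $J_1$,
\[
\cot^2\Big(\frac{\jj}{2k}\Big)<\rho_k<\cot^2\Big(\frac{\jj}{2k+3}\Big).
\]
\end{enumerate}
Consequently, for every $\rho\ge1$, the maximal number $N(\rho)$ of descents of a model with spread at most $\rho$ satisfies
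\begin{equation}\label{eq:count}
\frac{\jj}{2}\sqrt\rho-\frac52<N(\rho)<\frac{\jj}{2}\sqrt\rho+1 .
\end{equation}
\end{theorem}

In particular, the risk is U-shaped whenever $\theta^*\neq0$ and the condition number is at most $4$, whatever the dimension and the noise level. On the other hand, part (c) shows that a spread of $100$ allows at least $17$ descents.

We prove part (a) for arbitrary nonnegative weights on the bias and variance terms in~\eqref{eq:risk}. It therefore also applies to the fixed-design mean squared error $\mathbb E\|\hat\theta_\lambda-\theta^*\|_2^2$ studied by Hoerl and Kennard~\cite{HK70}.

The models in part (b) have $k$ distinct scales, with variances close to $(1+w_i^*)/(1-w_i^*)$. The smaller scales contribute almost only bias, and the larger scales almost only variance. The descents also appear in the risk of the estimator fitted to a single training set.

\begin{proposition}\label{prop:real}
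For every $\rho>\rho_k$ and $\delta>0$, there are a model with spread less than $\rho$ and a sample size for which, with probability at least $1-\delta$, the function $\lambda\mapsto R(\hat\theta_\lambda)$ has at least $k$ local minima.
\end{proposition}

\subsection{Number of features and depth of the descents}

To get close to the threshold, our construction repeats each scale many times. If we give up a constant factor in the spread, about two features per descent suffice.

\begin{theorem}\label{thm:dim}
A model with $d$ features has at most $d$ descents. Conversely, let $k$ be sufficiently large, let $d=2k+3$, and let $\sigma_i=\cot\frac{(2i-1)\pi}{4d}$, so that the spread is less than $(4d/\pi)^2$. Then for every $\sigma$ and $n$, some $\theta^*$ gives at least $k$ descents. Hence the maximal number of descents with at most $d$ features and spread at most $\rho$ is within numerical constant factors of $\min\{d,\sqrt\rho\}$.
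\end{theorem}

These descents come from a nearly complete cancellation between the slopes of the bias and the variance, and most of them are necessarily very shallow. Call a local maximum \emph{$\epsilon$-prominent} if the excess risk $\bar R-\sigma^2$ there is at least $1+\epsilon$ times its value at an adjacent local minimum.

\begin{proposition}\label{prop:depth}
For $0<\epsilon\le1$, a model with spread $\rho$ has at most $c\log(2\rho)\log(2/\epsilon)$ local maxima that are $\epsilon$-prominent, for a numerical constant $c$.
\end{proposition}

\subsection{Eliminating double descent without knowing the signal}

The penalties proposed in~\cite{YH22} are proportional to $(\theta_i^*)^{-2}$. Theorem~\ref{thm:main} shows that a rough knowledge of the scales is enough to obtain a U-shape. The conclusion extends to the formula that describes the risk when $d$ is comparable to or larger than $n$~\cite{WX20,Has22}:
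\begin{equation}\label{eq:det}
R^{\rm hd}(\lambda)=\frac{\sigma^2+R_b(\nu)}{1-R_v(\nu)},\qquad
R_b(\nu)=\sum_i\frac{\sigma_i^2(\theta_i^*)^2\nu^2}{(\sigma_i^2+\nu)^2},\qquad
R_v(\nu)=\frac1n\sum_i\frac{\sigma_i^4}{(\sigma_i^2+\nu)^2}.
\end{equation}
Here $\nu>0$ solves $\frac\lambda\nu+\frac1n\sum_i\frac{\sigma_i^2}{\sigma_i^2+\nu}=1$.

Consider the weighted penalty $\lambda\sum_i\omega_i\theta_i^2$ with $\omega_i>0$. It amounts to ordinary ridge regression with scales $\sigma_i/\sqrt{\omega_i}$ and coefficients $\sqrt{\omega_i}\,\theta_i^*$, and we evaluate~\eqref{eq:risk} and~\eqref{eq:det} for those.

\begin{proposition}\label{prop:elim}
If the scales $\sigma_i/\sqrt{\omega_i}$ have spread at most $\rho_k$, then for all $\theta^*$, $\sigma$, $n$, and $c$, each of the sets $\{\lambda:\bar R(\lambda)<c\}$ and $\{\lambda:R^{\rm hd}(\lambda)<c\}$ is a union of at most $k-1$ intervals. In particular, both functions are quasiconvex if this spread is at most $2$.
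\end{proposition}

Thus, for a model with spread $\rho>1$, it suffices to sort the features into $\lceil\log_2\rho\rceil$ groups, with $\sigma_i/\min_j\sigma_j\in[2^l,2^{l+1}]$ in group $l$, and to give group $l$ the weight $4^l$. By Theorem~\ref{thm:main}(b), the tolerance of a factor $2$ cannot be enlarged. Exact equalization, $\omega_i=\sigma_i^2$, corresponds to dropout in linear regression~\cite{WWL13}, which is consistent with the U-shaped dropout curve observed in~\cite{YH22}. The guarantee concerns only the shape of the curve. Unlike the penalties of~\cite{YH22}, these weights need not lower its minimum.

\subsection{Relation to early stopping}

After $t$ steps of gradient descent with stepsize $\eta$, the counterpart of~\eqref{eq:risk} is~\cite{HY21}
\[
U(t)=\sigma^2+\sum_{i=1}^d\left[\sigma_i^2(\theta_i^*)^2e^{-2r_it}+\frac{\sigma^2}{n}\big(1-e^{-r_it}\big)^2\right],\qquad r_i=-\log(1-\eta\sigma_i^2).
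\]

\begin{proposition}\label{prop:es}
Let $0<s_-\le s_+<1/\eta$ and $r_\pm=-\log(1-\eta s_\pm)$, and consider the models with all $\sigma_i^2\in[s_-,s_+]$. If $r_+\le2r_-$, then $U$ is quasiconvex for each of them. If $r_+>2r_-$, then for every $k$ one of them has at least $k$ strict local minima in the sequence $U(1),U(2),\dots$
\end{proposition}

Since $r_+/r_-\ge s_+/s_-$, the second case applies whenever a spread above $\sqrt2$ is allowed. So for early stopping the maximal number of descents jumps from one to infinity, whereas for ridge regression it is finite for every spread.

\section{Conclusion}

We determined exactly which ranges of feature scales allow $k$ descents in the ridge risk. The maximal number of descents grows like the fourth root of the condition number, although only logarithmically many can be pronounced. A second descent requires a condition number above $4$, and this gives a way to eliminate double descent that does not involve the signal. Our upper bounds concern the expressions~\eqref{eq:risk} and~\eqref{eq:det}. We do not know whether the same thresholds hold for the exact expected risk under a random design with finite $n$.

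\begin{thebibliography}{WWL13}\small
\bibitem[BM22]{BM22} A.~Bodin and N.~Macris. Gradient flow in the Gaussian covariate model: exact solution of learning curves and multiple descent structures. arXiv:2212.06757, 2022.
\bibitem[Che+21]{Che21} L.~Chen, Y.~Min, M.~Belkin, and A.~Karbasi. Multiple descent: Design your own generalization curve. \emph{NeurIPS}, 2021.
\bibitem[Has+22]{Has22} T.~Hastie, A.~Montanari, S.~Rosset, and R.~J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Annals of Statistics}, 2022.
\bibitem[HK70]{HK70} A.~E. Hoerl and R.~W. Kennard. Ridge regression: Biased estimation for nonorthogonal problems. \emph{Technometrics}, 1970.
\bibitem[HN26]{HN26} The Harder--Narasimhan filtration of training dynamics. arXiv:2612.20162, 2026.
\bibitem[HY21]{HY21} R.~Heckel and F.~F. Yilmaz. Early stopping in deep networks: Double descent and how to eliminate it. \emph{ICLR}, 2021.
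\bibitem[KS66]{KS66} S.~Karlin and W.~J. Studden. \emph{Tchebycheff Systems}. Interscience, 1966.
\bibitem[LRZ20]{LRZ20} T.~Liang, A.~Rakhlin, and X.~Zhai. On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. \emph{COLT}, 2020.
\bibitem[Nak+20]{Nak20} P.~Nakkiran, G.~Kaplun, Y.~Bansal, T.~Yang, B.~Barak, and I.~Sutskever. Deep double descent: Where bigger models and more data hurt. \emph{ICLR}, 2020.
\bibitem[OL24]{OL24} A.~Olmin and F.~Lindsten. Towards understanding epoch-wise double descent in two-layer linear neural networks. arXiv:2407.09845, 2024.
\bibitem[PS76]{PS76} G.~P\'olya and G.~Szeg\H{o}. \emph{Problems and Theorems in Analysis II}. Springer, 1976.
\bibitem[Ste+21]{Ste21} W.~T. Stephenson, Z.~Frangella, M.~Udell, and T.~Broderick. Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. \emph{NeurIPS}, 2021.
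\bibitem[Sze75]{Sze75} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. AMS, 1975.
\bibitem[TA26]{TA26} J.~Timmermans and S.~A. Alvarez. Optimal ridge regularization revisited. arXiv:2605.28679, 2026.
\bibitem[WWL13]{WWL13} S.~Wager, S.~Wang, and P.~Liang. Dropout training as adaptive regularization. \emph{NeurIPS}, 2013.
\bibitem[WX20]{WX20} D.~Wu and J.~Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. \emph{NeurIPS}, 2020.
\bibitem[YH22]{YH22} F.~F. Yilmaz and R.~Heckel. Regularization-wise double descent: Why it occurs and how to eliminate it. arXiv:2206.01378, 2022.
\end{thebibliography}

\appendix

\section{Discussion and proofs for the thresholds}

\subsection{Intuition for the thresholds}

Put only bias at the variance $1/2$ and only noise at the variance $2$, with equal weights. The resulting curve is
\[
9\Big(\frac{\lambda}{\lambda+1/2}\Big)^2+9\Big(\frac{2}{\lambda+2}\Big)^2=8+\frac{(\lambda-1)^4}{(\lambda+1/2)^2(\lambda+2)^2}.
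\]
It has spread $2$ and a triple critical point, which a slightly larger spread can split into two minima and a maximum.

The general case follows the same pattern. We show that the range of scales can be shrunk without losing any of $2k-1$ critical points until only $k$ scales remain and all critical points have merged. The curve is then determined by its poles. The weights of its bias and variance terms are nonnegative exactly when the poles satisfy a set of force inequalities, and the equilibrium $w^*$ is the narrowest configuration that does so.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For a compact interval $I\subset(0,\infty)$, let $\C(I)$ be the set of functions
\[
F(\lambda)=\int\frac{\lambda^2}{(s+\lambda)^2}\,A(ds)+\int\frac{s^2}{(s+\lambda)^2}\,B(ds),
\]
where $A$ and $B$ are finite nonnegative measures on $I$, not both zero. The \emph{support} of $F$ is the support of $A+B$. The excess risk $\bar R-\sigma^2$ is of this form, with support $\{\sigma_1^2,\dots,\sigma_d^2\}$. Rescaling $\lambda$ rescales $I$, so only the ratio of the endpoints of $I$ matters. We have
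\begin{equation}\label{eq:der}
F'(\lambda)=2\int\frac{s\lambda}{(s+\lambda)^3}\,A(ds)-2\int\frac{s^2}{(s+\lambda)^3}\,B(ds).
\end{equation}
Let $Z(F)$ be the number of zeros of $F'$ in $(0,\infty)$, counted with multiplicity. If $F$ has $k$ local minima, then $F'$ has at least $2k-1$ distinct positive zeros.

The first two lemmas reduce the problem to curves with a single critical point.

\begin{lemma}\label{lem:count}
If the support of $F$ has $D<\infty$ points, then $Z(F)\le2D-1$.
\end{lemma}

\begin{lemma}\label{lem:shrink}
Let $F\in\C(I)$ and $Z(F)\ge2k-1$, where $k\ge2$. Then at least one of the following holds.
\begin{enumerate}
\item[(i)] The support of $F$ has exactly $k$ points, and $F'$ has only one distinct positive zero.
\item[(ii)] There are a compact interval $\tilde I$ in the interior of $I$ and $\tilde F\in\C(\tilde I)$ with $Z(\tilde F)\ge2k-1$.
\end{enumerate}
\end{lemma}

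To describe case (i), we identify points $0<s_1<\dots<s_k$ with points $-1<w_1<\dots<w_k<1$ through $w_i=(s_i-1)/(s_i+1)$. Set $Q(\lambda)=\prod_i(\lambda+s_i)$ and $E_i(w)=\sum_{j\ne i}1/(w_i-w_j)$. We call the configuration \emph{admissible} if
\begin{equation}\label{eq:adm}
-\frac1{1+w_i}\le E_i(w)\le\frac1{1-w_i}\qquad\text{for all } i .
\end{equation}

\begin{lemma}\label{lem:pf}
For every real polynomial $P$ of degree at most $2k$, there are unique real numbers $c,a_i,b_i$, depending linearly on $P$, such that
\[
\frac{P(\lambda)}{Q(\lambda)^2}=c+\sum_{i=1}^k\frac{a_i\lambda^2+b_is_i^2}{(\lambda+s_i)^2}.
\]
For $P=(\lambda-1)^{2k}$, the numbers $a_i$ and $b_i$ are positive multiples of $1-(1-w_i)E_i$ and $1+(1+w_i)E_i$, respectively.
\end{lemma}

The last two lemmas identify the narrowest admissible configuration and estimate its width.

\begin{lemma}\label{lem:opt}
The configuration $w^*$ is admissible and has $s_k/s_1=\rho_k^2$. For small $\epsilon>0$, the configuration $(1+\epsilon)w^*$ satisfies~\eqref{eq:adm} strictly. Every admissible configuration has $s_k/s_1\ge\rho_k^2$.
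\end{lemma}

\begin{lemma}\label{lem:bessel}
We have $\cos\frac{\jj}{k}<w_k^*<\cos\frac{\jj}{k+3/2}$.
\end{lemma}

\paragraph{Part (b).}
Take the configuration $(1+\epsilon)w^*$, with $\epsilon$ so small that $s_k/s_1<\rho^2$. By Lemmas~\ref{lem:pf} and~\ref{lem:opt}, all $a_i$ and $b_i$ are positive for $P=(\lambda-1)^{2k}$. They remain positive for $P=\prod_{l=1}^k(\lambda-\lambda_l)^2$, if $\lambda_1<\dots<\lambda_k$ are close to $1$. For this $P$, let $F=P/Q^2-c$, and fix points $0<t_0<\lambda_1<t_1<\dots<\lambda_k<t_k$. Then
\begin{equation}\label{eq:zigzag}
F(\lambda_l)<\min\{F(t_{l-1}),F(t_l)\},\qquad l=1,\dots,k .
\end{equation}
These inequalities survive if we replace each $b_i$ by a nearby fraction $d_i/M$, with positive integers $d_i$ and $M$. Now choose $\sigma^2/n=1/M$, and take $d_i$ features of variance $s_i$, each with coefficient $\sqrt{a_i/(d_is_i)}$. This model has $\bar R-\sigma^2=F$. It has at least $k$ descents by~\eqref{eq:zigzag}, and at most $k$ by Lemma~\ref{lem:count}.

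\paragraph{Part (a).}
Let $\kappa$ be the infimum of all $\kappa'$ for which some $F\in\C([1,\kappa'])$ has $Z(F)\ge2k-1$. We first show that it is attained. Take such functions $F_m\in\C([1,\kappa_m])$ with $\kappa_m\downarrow\kappa$, normalized so that $A_m+B_m$ has mass one. Along a subsequence, the measures converge weakly to measures $A,B$ on $[1,\kappa]$ of total mass one, which define a function $F$.

The functions $(1+\lambda)^2F_m'(\lambda)$ are analytic on the Riemann sphere minus $[-\kappa_1,-1]$, and they converge there locally uniformly to $W(\lambda)=(1+\lambda)^2F'(\lambda)$. The values $W(0)=-2\int s^{-1}dB$ and $W(\infty)=2\int s\,dA$ are not both zero. By Hurwitz's theorem, $W$ has at least $2k-1\ge3$ zeros, with multiplicity, in the compact set $[0,\infty]$. If $B=0$, then by~\eqref{eq:der} its only zero in this set is a simple one at $0$. If $A=0$, its only zero is a simple one at $\infty$. Hence both measures are nonzero, $W$ vanishes neither at $0$ nor at $\infty$, and $Z(F)\ge2k-1$.

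Since $\kappa$ is minimal, $F$ falls under case (i) of Lemma~\ref{lem:shrink}. Rescale so that its critical point is $\lambda=1$. Then $F-F(1)=P/Q^2$, where $P$ has degree at most $2k$ and a zero of order at least $2k$ at $1$. So $P=C(\lambda-1)^{2k}$, and $C>0$ because $F$ tends to $+\infty$ at its poles. By Lemma~\ref{lem:pf} the support of $F$ is admissible, and Lemma~\ref{lem:opt} gives $\kappa\ge\rho_k^2$.

Finally, suppose that a model with spread $\rho$ has at least $k$ descents. Its excess risk has at least three distinct critical points, so it falls under case (ii) of Lemma~\ref{lem:shrink}. Therefore $\rho^2>\kappa\ge\rho_k^2$.

\paragraph{Part (c) and the count.}
By uniqueness, $w^*$ is symmetric about $0$. For $k=2$, we thus maximize $w(1-w)^2$, which gives $w_2^*=1/3$ and $\rho_2=2$. For $k=3$, we maximize $w^3(1-w)^2$, which gives $w_3^*=3/5$ and $\rho_3=4$. The bounds on $\rho_k$ follow from Lemma~\ref{lem:bessel}, since $\frac{1+\cos\vartheta}{1-\cos\vartheta}=\cot^2\frac\vartheta2$.

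Let $N=N(\rho)$. By (b) and (c), $\rho\le\rho_{N+1}<((2N+5)/\jj)^2$, which is the lower bound in~\eqref{eq:count}. The upper bound is trivial for $N=1$. For $N\ge2$, parts (a) and (c) give $\rho>\cot^2(\jj/2N)$. With $\arctan t\ge t/(1+t^2/3)$ for $t\geq0$, we obtain
\[
N<\frac{\jj}{2\arctan\rho^{-1/2}}\le\frac{\jj}2\Big(\sqrt\rho+\frac13\Big)<\frac{\jj}2\sqrt\rho+1 .
\]
It remains to prove the five lemmas.

\subsection{Proof of Lemma~\ref{lem:count}}

By~\eqref{eq:der}, $F'(\lambda)\prod_{i=1}^D(\lambda+s_i)^3$ is a nonzero polynomial of degree at most $3D-2$. The function $F$ tends to $+\infty$ on both sides of each pole $-s_i$, so $F'$ has a zero between any two consecutive poles. This accounts for $D-1$ negative zeros and leaves at most $2D-1$ positive ones.

\subsection{Proof of Lemma~\ref{lem:shrink}}\label{app:shrink}

We work with $f=F'/(2\lambda)$, which has the same positive zeros as $F'$. By~\eqref{eq:der},
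\[
f=\int g_s\,s\,A(ds)+\int h_s\,s^{-1}B(ds),\qquad
g_s(\lambda)=\frac1{(s+\lambda)^3},\quad h_s(\lambda)=-\frac{s^3}{\lambda(s+\lambda)^3}.
\]
The proof rests on the following relation between the bias and variance kernels:
\begin{equation}\label{eq:key}
\partial_sg_s(\lambda)=-\frac{3}{(s+\lambda)^4},\qquad \partial_sh_s(\lambda)=s^2\,\partial_sg_s(\lambda).
\end{equation}

\paragraph{A bound on zeros.}
Let $\Lambda$ be a multiset of $m\ge1$ positive numbers. For a smooth function $u$, let $u|_\Lambda\in\R^m$ be the vector of the derivatives $u^{(l)}(\lambda)$, for $\lambda\in\Lambda$ and $0\le l<$ (multiplicity of $\lambda$). For $c\in\R^m\setminus\{0\}$, set $\alpha(s)=\langle c,g_s|_\Lambda\rangle$ and $\beta(s)=\langle c,h_s|_\Lambda\rangle$. By~\eqref{eq:key}, $\beta'(s)=s^2\alpha'(s)$ and
\[
\alpha'(s)=-\frac12\int_0^\infty e^{-st}\,t^3\sum_{\lambda,l}c_{\lambda,l}(-t)^le^{-\lambda t}\,dt .
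\]
The exponential polynomial in the integrand has at most $m-1$ real zeros, and the Laplace transform of a nonzero function has no more zeros than the function has sign changes~\cite[Part~V, Problems~75 and~80]{PS76}. Therefore
\begin{equation}\label{eq:zeros}
\alpha'\text{ has at most }m-1\text{ zeros in }(0,\infty).
\end{equation}

\paragraph{Choice of $\Lambda$.}
Suppose that (i) fails. By Lemma~\ref{lem:count}, the support has at least $k$ points, and there are two cases.
\begin{itemize}
\item The support has more than $k$ points. Let $D=k+1$, and let $\Lambda$ consist of $2k-1$ of the zeros of $f$, counted with multiplicity.
\item The support has exactly $k$ points. Then $Z(F)=2k-1$, and $f$ has two distinct zeros $\lambda'$ and $\lambda''$. Let $D=k$, and let $\Lambda$ be the multiset of all positive zeros, with one copy of $\lambda'$ and one of $\lambda''$ removed.
\end{itemize}
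In both cases $f|_\Lambda=0$, the size of $\Lambda$ is $m=2D-3$, and the support has at least $D$ points.

\paragraph{The vectors $g_s|_\Lambda$ and $h_s|_\Lambda$, for $s\in I$, generate $\R^m$ as a convex cone.}
Otherwise they lie in a closed half-space, so there is $c\ne0$ with $\alpha,\beta\ge0$ on $I$. Since
\[
0=\langle c,f|_\Lambda\rangle=\int\alpha(s)\,s\,A(ds)+\int\beta(s)\,s^{-1}B(ds),
\]
every point of the support is a zero of $\alpha$ or of $\beta$, and hence a minimum of that function on $I$. As $\alpha'$ and $\beta'$ have the same sign, $\alpha$ and $\beta$ have the same local minima on $I$, and these are strict by~\eqref{eq:zeros}. So $\alpha$ has at least $D$ local minima on $I$. At least $D-2$ of them are interior, and at least $D-1$ local maxima lie between them. This gives $2D-3=m$ zeros of $\alpha'$, contradicting~\eqref{eq:zeros}.

\paragraph{Shrinking the interval.}
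We can thus choose finitely many of these vectors whose convex hull contains $0$ in its interior. By continuity, we may take their parameters $s$ in the interior of $I$. Every $y\in\R^m$ is then a nonnegative combination of these fixed vectors, with coefficients of size $O(\|y\|)$.

Push $A$ and $B$ forward by the contraction of $I$ towards its midpoint with factor $1-\epsilon$. This changes $f|_\Lambda$ by $O(\epsilon)$, and we cancel the change by adding masses of size $O(\epsilon)$ at the chosen parameters. The result is a function $F_\epsilon$ supported in the interior of $I$, such that $f_\epsilon|_\Lambda=0$ and $f_\epsilon\to f$ locally uniformly in the half-plane $\mathrm{Re}\,\lambda>0$.

In the first case, $\Lambda$ already provides $2k-1$ zeros of $f_\epsilon$. In the second case, let $\Pi$ be the monic polynomial with zeros $\Lambda$. The function $f/\Pi$ has simple zeros at $\lambda'$ and $\lambda''$, and so it changes sign there. For small $\epsilon$, the analytic function $f_\epsilon/\Pi$ therefore has a real zero near each of them, and $Z(F_\epsilon)\ge m+2=2k-1$. So (ii) holds in both cases.

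\subsection{Proof of Lemma~\ref{lem:pf}}

The principal part of the $i$-th summand at $-s_i$ is
\[
\frac{(a_i+b_i)s_i^2}{(\lambda+s_i)^2}-\frac{2a_is_i}{\lambda+s_i}.
\]
The map from $(a_i,b_i)$ to these two coefficients is linear and invertible, so the first claim follows from the partial fraction decomposition.

For $P=(\lambda-1)^{2k}$, write $P/Q^2=C_i(\lambda)/(\lambda+s_i)^2$. Then $(a_i+b_i)s_i^2=C_i(-s_i)>0$ and
\[
\frac{a_i}{a_i+b_i}=-\frac{s_i}2\,\frac{C_i'(-s_i)}{C_i(-s_i)}=\frac{s_i}{1+s_i}\Big(k-\sum_{j\ne i}\frac{1+s_i}{s_i-s_j}\Big).
\]
Since $1-w_i=2/(1+s_i)$, we have
\begin{equation}\label{eq:ws}
\frac{1-w_i}{w_i-w_j}=\frac{1+s_j}{s_i-s_j}=\frac{1+s_i}{s_i-s_j}-1 .
\end{equation}
Substituting this, and then subtracting the result from one, gives
\[
\frac{a_i}{a_i+b_i}=\frac{1+w_i}2\big(1-(1-w_i)E_i\big),\qquad
\frac{b_i}{a_i+b_i}=\frac{1-w_i}2\big(1+(1+w_i)E_i\big).
\]

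\subsection{Proof of Lemma~\ref{lem:opt}}

Let $T$ be the reflection $(Tw)_i=-w_{k+1-i}$. It preserves~\eqref{eq:energy} and admissibility. Hence $Tw^*=w^*$, and $s_k/s_1=\rho_k^2$ at $w^*$. Let $J=\{i:w_i^*>0\}$. Stationarity of~\eqref{eq:energy} gives $E_i(w^*)=1/(1-w_i^*)$ for $i\in J$, and $E_i(w^*)=-1/(1+w_i^*)$ when $w_i^*<0$. If $w_i^*=0$, then $E_i(w^*)=0$ by symmetry. So $w^*$ is admissible. Multiplying $w^*$ by $1+\epsilon$ divides each $E_i$ by $1+\epsilon$ and does not decrease $1/(1-|w_i|)$, which makes~\eqref{eq:adm} strict.

For the last claim, we construct a nonnegative combination of the constraints that is convex in the variables $x_i=\log s_i$ and certifies that $w^*$ is optimal.

\paragraph{The multipliers.}
Let $G_i(w)=(1-w_i)E_i(w)-1$, and define the symmetric matrix $H$ by
\[
(Hv)_i=\sum_{j\ne i}\frac{v_i-v_j}{(w_i^*-w_j^*)^2}+\frac{v_i}{(1-|w_i^*|)^2}.
\]
It is positive definite and commutes with $T$. For $i\in J$, differentiation gives
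\begin{equation}\label{eq:grad}
G_i(w^*)=0,\qquad\nabla G_i(w^*)=-(1-w_i^*)He_i .
\end{equation}
Let $v=H^{-1}(e_k-e_1)$. Then $Tv=v$, that is, $v_{k+1-i}=-v_i$.

We claim that $v\ge0$ on $J$. Suppose that the minimum of $v$ over $J$ is negative and is attained at $i$. For $j\in J\setminus\{i\}$, the indices $j$ and $k+1-j$ together contribute to $(Hv)_i$ the amount
\[
\frac{v_i-v_j}{(w_i^*-w_j^*)^2}+\frac{v_i+v_j}{(w_i^*+w_j^*)^2}\le\frac{2v_i}{(w_i^*+w_j^*)^2}<0 .
\]
The remaining terms are positive multiples of $v_i$. So $(Hv)_i<0$, which is a contradiction.

Set $u_j=1-w_j^*$ and $\zeta_j=v_j/u_j$. Then $\zeta\ge0$ on $J$, $\zeta\le0$ outside $J$, and $\max_j\zeta_j>0$.

\paragraph{The multipliers $\zeta_i$ are nondecreasing on $J$.}
Let $c_{ij}=u_iu_j/(u_i-u_j)^2$ for $i\ne j$, and $c_{ii}=0$. For fixed $j$, the number $c_{ij}$ decreases as $i\neq j$ moves away from $j$ on either side. The derivative of $(1-w_i)/(w_i-w_j)$ at $w^*$ in the direction $v$ is $c_{ij}(\zeta_j-\zeta_i)$. Summing over $j$ and using~\eqref{eq:grad}, we get
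\begin{equation}\label{eq:harm}
\sum_jc_{ij}(\zeta_j-\zeta_i)=-u_i(Hv)_i=0\qquad\text{for } i\in J\setminus\{k\}.
\end{equation}
Since $\zeta$ is not constant, it follows that its maximum is attained at $k$.

Suppose that $\zeta$ is not nondecreasing on $J$. Choose $i<i'$ in $J$ that maximize $\zeta_i-\zeta_{i'}>0$. Then $i'\ne k$. By maximality and the signs of $\zeta$, we have $\zeta_j\le\zeta_i$ for all $j\le i'$, and $\zeta_j\ge\zeta_{i'}$ for all $j\ge i$. This implies
\[
c_{ij}(\zeta_j-\zeta_i)\le c_{i'j}(\zeta_j-\zeta_{i'})\qquad\text{for every } j .
\]
Indeed, for $j<i$ we use $c_{ij}\ge c_{i'j}$ and $\zeta_j-\zeta_i\le0$. For $j>i'$ we use $c_{ij}\le c_{i'j}$ and $\zeta_j-\zeta_{i'}\ge0$. For $i\le j\le i'$, the left side is nonpositive and the right side is nonnegative. The inequality is strict for $j=i'$, so summing over $j$ contradicts~\eqref{eq:harm}.

\paragraph{Convexity.}
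Let $\xi_i=\zeta_i$ for $i\in J$ and $\xi_i=0$ otherwise, so that $0\le\xi_1\le\dots\le\xi_k$. By~\eqref{eq:ws},
\[
L_+(w):=\sum_i\xi_iG_i(w)=\sum_{j<i}(\xi_i-\xi_j)\frac{1+s_j}{s_i-s_j}+\text{constant}.
\]
For $j<i$, the fraction equals $(1+s_j)\sum_{l\ge0}s_j^ls_i^{-l-1}$, which is a sum of exponentials of linear functions of $x$. Hence $L_+$ is convex in $x$ on $\{x_1<\dots<x_k\}$. The reflection $T$ is also linear in $x$, so $L(w)=L_+(w)+L_+(Tw)$ is convex in $x$ as well.

We have $L\le0$ on admissible configurations and $L(w^*)=0$. Let $v^+$ be the positive part of $v$. By~\eqref{eq:grad},
\[
\nabla_wL(w^*)=-H(v^++Tv^+)=-Hv=-(e_k-e_1).
\]
Since $dw_i/dx_i=(1-w_i^2)/2$, the gradient with respect to $x$ is $-\gamma(e_k-e_1)$, where $\gamma=(1-(w_k^*)^2)/2>0$. For every admissible configuration, convexity now gives
\[
0\ge L(w)\ge-\gamma\big(\log(s_k/s_1)-\log\rho_k^2\big),
\]
that is, $s_k/s_1\ge\rho_k^2$.

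\subsection{Proof of Lemma~\ref{lem:bessel}}

Let $P_m$ be the Jacobi polynomial $P_m^{(1,1)}$, where $m\ge1$. It solves $(1-w^2)P''-4wP'+m(m+3)P=0$, and its zeros are simple, symmetric about $0$, and lie in $(-1,1)$. Let $\cos\vartheta_m$ be the largest zero, with $\vartheta_m\in(0,\pi/2]$. By the differential equation, the configuration of zeros satisfies
\begin{equation}\label{eq:jac}
E_i=\frac{P_m''(w_i)}{2P_m'(w_i)}=\frac1{1-w_i}-\frac1{1+w_i}.
\end{equation}
For $m=k$ this configuration is admissible, so Lemma~\ref{lem:opt} gives $w_k^*\le\cos\vartheta_k$.

Next we show that $w_k^*>\cos\vartheta_{k-1}$. Let $y_1=-1$, and let $y_2<\dots<y_k$ be the zeros of $P_{k-1}$. By~\eqref{eq:jac}, $(1-y_i)E_i(y)=1$ for $i\ge2$. Suppose that $w_k^*\le y_k$. Then the ratios $q_j=(1-w_j^*)/(1-y_j)$ satisfy $q_1<1\le q_k$, so they are maximal at some $i\ge2$. For this $i$ and all $j\neq i$,
\[
\frac{1-w_j^*}{1-w_i^*}\le\frac{1-y_j}{1-y_i},
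\]
with strict inequality for $j=1$. Both ratios lie on the same side of $1$, and $t\mapsto1/(t-1)$ is decreasing on each side. Applying this function and summing over $j$ gives $(1-w_i^*)E_i(w^*)>(1-y_i)E_i(y)=1$, which contradicts admissibility.

It remains to show that $\jj/(m+3/2)<\vartheta_m<\jj/(m+1)$. The functions $(\sin\vartheta)^{3/2}P_m(\cos\vartheta)$ and $\sqrt\vartheta\,J_1(K\vartheta)$ solve, respectively,
\[
u''+\Big[\big(m+\tfrac32\big)^2-\frac3{4\sin^2\vartheta}\Big]u=0
\qquad\text{and}\qquad
u''+\Big[K^2-\frac3{4\vartheta^2}\Big]u=0 .
\]
Both behave like multiples of $\vartheta^{3/2}$ at $0$, so their Wronskian vanishes there and Sturm's comparison theorem applies to their first positive zeros. On $(0,\pi/2]$ we have $0<\sin^{-2}\vartheta-\vartheta^{-2}<1$. The first bracket is therefore smaller than the second for $K=m+3/2$, and larger for $K=m+1$. This gives the two bounds on $\vartheta_m$.

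\section{Proofs of the remaining statements}

\subsection{Proof of Proposition~\ref{prop:real}}

Take the model from the proof of Theorem~\ref{thm:main}(b), and let $\tau$ be its value of $\sigma^2/n$. Replace each feature by $m$ independent copies with coefficients $\theta_i^*/\sqrt m$, and set $\sigma^2=n\tau/m$. This leaves $F=\bar R-\sigma^2$ unchanged. With $\hat\Sigma$ the sample covariance,
\[
\hat\theta_\lambda-\theta^*=(\hat\Sigma+\lambda I)^{-1}\Big(\frac1n\sum_jz_jx_j-\lambda\theta^*\Big),
\]
and given the features, $\frac1n\sum_jz_jx_j\sim\mathcal N(0,\frac\tau m\hat\Sigma)$. For fixed $m$ and $n\to\infty$, the matrix $\hat\Sigma$ converges to the true covariance. So $R(\hat\theta_\lambda)-\sigma^2$ converges in distribution, jointly at the $2k+1$ points in~\eqref{eq:zigzag}, to
\[
\frac1m\sum_{l=1}^m\sum_i\frac{\sigma_i^2(\sqrt\tau\,\sigma_iY_{il}-\lambda\theta_i^*)^2}{(\sigma_i^2+\lambda)^2},
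\]
where $i$ runs over the original features and the $Y_{il}$ are independent standard Gaussians. This is an average of $m$ i.i.d.\ terms with mean $F(\lambda)$. By the law of large numbers, if we choose first $m$ and then $n$ large, the strict inequalities~\eqref{eq:zigzag} hold for $R(\hat\theta_\lambda)$ with probability at least $1-\delta$.

\subsection{Proof of Theorem~\ref{thm:dim}}

The first claim follows from Lemma~\ref{lem:count}, and the last follows from the first two and~\eqref{eq:count}. For the second claim, we construct a continuum of features whose risk is constant, discretize it, and perturb it.

\paragraph{A constant risk.}
For $\vartheta\in(0,\pi)$, let $\phi=\vartheta/2$, $s=\cot^2\phi$, and $p=s/(s+\lambda)$. Define
\[
a(\vartheta)=\frac{4(1-\phi\cot\phi)}{\sin^2\phi}-1,\qquad M(\vartheta)=4\cot\phi\,(1-\phi\cot\phi)=\tfrac12(1+a)\sin\vartheta .
\]
The function $a$ is smooth on $[0,\pi]$, and $a\ge1/3$ because $1-\phi\cot\phi\ge\phi^2/3$. Differentiation gives $\partial_\vartheta M=1-a$ and $\partial_\vartheta p=-2p(1-p)/\sin\vartheta$. Therefore
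\[
a(1-p)^2+p^2=a+\partial_\vartheta(Mp).
\]
As $M$ vanishes at $0$ and $\pi$, the integral $\int_0^\pi[a(1-p)^2+p^2]\,d\vartheta$ does not depend on $\lambda$.

\paragraph{Discretization.}
Let $\tilde a$ be the partial sum of degree $2k+2$ of the cosine series of $a$. This series converges uniformly, since the even periodic extension of $a$ is Lipschitz. So $\tilde a>0$ for large $k$.

For $1\le l\le2k$, the $l$-th derivatives of $(1-p)^2$ and $p^2$ at $\lambda=1$ are polynomials of degree at most $l+2\le 2k+2$ in $1/(1+s)=(1-\cos\vartheta)/2$. By orthogonality, the $l$-th derivative of the integral at $\lambda=1$ remains zero when $a$ is replaced by $\tilde a$. The integrand is then a cosine polynomial of degree at most $4k+4<2d$. The midpoint rule with nodes $\vartheta_i=(2i-1)\pi/2d$ integrates such polynomials exactly. With $s_i=\sigma_i^2$ and $a_i=\tilde a(\vartheta_i)>0$, the function
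\[
F(\lambda)=\sum_{i=1}^d\frac{a_i\lambda^2+s_i^2}{(s_i+\lambda)^2}
\]
thus has $F^{(l)}(1)=0$ for $1\le l\le2k$. In other words, $f=F'/(2\lambda)$ vanishes to order at least $2k$ at $1$.

\paragraph{Perturbation.}
In the notation of Section~\ref{app:shrink}, let $\Lambda$ consist of $2k$ copies of $1$. The vectors $g_{s_i}|_\Lambda$ span $\R^{2k}$. Otherwise some $\alpha$ would have $d$ zeros, and $\alpha'$ at least $2k+2$, contrary to~\eqref{eq:zeros}. Hence, for $0<\delta<1$, a change of size $O(\epsilon)$ in the $a_i$, uniformly in $\delta$, makes the Taylor polynomial of $f$ of degree $2k-1$ at $1$ equal to $\epsilon\prod_{l=1}^{2k-1}(\lambda-1-l\delta)$. Fix $\epsilon>0$ so small that the $a_i$ stay positive. For bounded $t$,
\[
f(1+\delta t)=\delta^{2k-1}\Big[\epsilon\prod_{l=1}^{2k-1}(t-l)+O(\delta)\Big].
\]
For small $\delta$, the signs at $t=\frac12,\frac32,\dots,2k-\frac12$ are $-,+,\dots,-,+$, so $F$ has at least $k$ local minima. Choosing $(\theta_i^*)^2=\sigma^2a_i/(ns_i)$ gives $\bar R=\sigma^2+\frac{\sigma^2}nF$.

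\subsection{Proof of Proposition~\ref{prop:depth}}

Let $F=\bar R-\sigma^2$, and let $s_-$ and $s_+$ be the smallest and largest feature variance. Inspecting each term of~\eqref{eq:der} shows that $F'$ is increasing on $(0,s_-/2]$ and that $\lambda^2F'$ is increasing on $[2s_+,\infty)$. So all local maxima lie in $[s_-/2,2s_+]$. In the variable $u=\log\lambda$, this range is covered by $O(\log2\rho)$ intervals of length $1/4$. It suffices to show that each of them contains $O(\log(2/\epsilon))$ prominent maxima.

Let $\psi(u)=F(e^u)$. For real $u$ we have $|\psi'|\le2\psi$, again term by term. For $\mathrm{Re}\,\lambda\ge0$ we have $|s+\lambda|^2\ge(s+|\lambda|)^2/2$, and hence $|\psi(z)|\le2\psi(\mathrm{Re}\,z)$ for $|\mathrm{Im}\,z|\le\pi/2$.

Suppose that one of the intervals contains three $\epsilon$-prominent maxima. Then it contains both minima adjacent to the middle one. By the mean value theorem for $\log\psi$, it contains a point $u_0$ with $|\psi'(u_0)|\ge4\log(1+\epsilon)\psi(u_0)\ge\epsilon\psi(u_0)$. On the disc $|z-u_0|\le3/2$ we have $|\psi|\le2e^3\psi(u_0)$, so Cauchy's estimate gives $|\psi'|\le4e^3\psi(u_0)$ for $|z-u_0|\le1$. By Jensen's formula, $\psi'$ has at most $\log(4e^3/\epsilon)/\log4$ zeros in the disc $|z-u_0|\le1/4$, which contains the interval.

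\subsection{Proof of Proposition~\ref{prop:elim}}

After rescaling the features, we may assume that all $\omega_i=1$. If $\theta^*=0$, then $\bar R$ is monotone. Otherwise $\bar R$ decreases near $0$ and increases near $\infty$, so every component of a sublevel set contains a local minimum. The claim for $\bar R$ now follows from Theorem~\ref{thm:main}(a).

For~\eqref{eq:det}, the equation that defines $\nu$ shows that $R_v(\nu)<1$ and that $\lambda\mapsto\nu$ is an increasing bijection from $(0,\infty)$ onto an interval. For $c\le0$ the sublevel set is empty, and for $c>0$,
\[
R^{\rm hd}(\lambda)<c\quad\Longleftrightarrow\quad R_b(\nu)+cR_v(\nu)<c-\sigma^2 .
\]
The function $R_b+cR_v$ is the excess risk in~\eqref{eq:risk} for the same scales and signal, with noise variance $c$. By the first paragraph, its sublevel sets are unions of at most $k-1$ intervals. Intersecting with the range of $\nu$ does not increase this number.

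\subsection{Proof of Proposition~\ref{prop:es}}

Write $a_i=\sigma_i^2(\theta_i^*)^2$ and $b=\sigma^2/n$. If $r_+\le2r_-$, then
\[
\tfrac12e^{r_+t}U'(t)=\sum_ibr_ie^{(r_+-r_i)t}-\sum_i(a_i+b)r_ie^{(r_+-2r_i)t}
\]
is nondecreasing in $t$. So $U'$ can change sign only from negative to positive, and $U$ is quasiconvex.

Now let $r_+>2r_-$. Set $\delta=(r_+-2r_-)/2k$ and $\gamma_l=2r_-+l\delta$ for $0\le l\le2k$. Both $\gamma_l$ and $\gamma_l/2$ lie in $[r_-,r_+]$. The function
\[
\varphi(t)=e^{-2r_-t}\prod_{l=1}^k\big(e^{-\delta t}-e^{-2l\delta}\big)^2=\sum_{l=0}^{2k}c_le^{-\gamma_lt}
\]
vanishes at $t=2,4,\dots,2k$ and is positive at the odd integers. We reproduce it after a long integer delay $t_0$. For each $c_l>0$, take the bias term $ae^{-2rt}$ with $r=\gamma_l/2$ and $a=c_le^{\gamma_lt_0}$, which equals $c_le^{-\gamma_l(t-t_0)}$. For each $c_l<0$, take the variance term $b(1-e^{-rt})^2$ with $r=\gamma_l$ and $b=\frac12|c_l|e^{\gamma_lt_0}$. For $t\ge t_0$ it equals $b+c_le^{-\gamma_l(t-t_0)}+O(e^{-\gamma_lt_0})$.

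The sum of these terms is a constant plus $\varphi(t-t_0)+O(e^{-2r_-t_0})$. For large $t_0$, its values at $t_0+2,t_0+4,\dots,t_0+2k$ are strictly smaller than at the neighboring integers. These finitely many inequalities survive if we perturb the variance weight of every rate in use to a positive rational number. The sum is then the excess risk of a model with repeated features, as in the proof of Theorem~\ref{thm:main}(b).

\end{document}
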